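\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sign}{sign}

\title{Gradient Methods with Reversed Resilience:\\ The Optimal Noise Floor of Bounded Learning-Rate Multipliers\\ on Smooth Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaRem multiplies each coordinate of the stochastic gradient by a factor in $[1-\lambda,1+\lambda]$, enlarging the steps that agree with the momentum. We determine, up to constants, the best worst-case performance of any choice of such factors on unconstrained $L$-smooth convex problems. Suppose that the base learning rate is $\eta\le 1/(65L)$, that $\lambda$ is bounded away from one, and that the noise has coordinate-wise $p$-th moment bounds of total size $\sigma$, where $p\ge2$. Then the minimax long-run excess loss has order
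\[
\eta\sigma^2\min_{2\le k\le p}k^2(\eta L/\lambda^2)^{1-2/k}.
\]
For bounded noise and fixed $\lambda>0$ this has order $\eta^2\log^2(1/\eta)$, whereas SGD has order $\eta$. The optimum is attained by a method with one buffer that reverses the sign test of AdaRem. AdaRem itself cannot improve on order $\eta$, for any momentum parameter and with or without its damping. With base rates proportional to $1/\sqrt t$, strongly convex objectives and coordinate-wise bounded noise, the best pseudo-regret in this family is $\Theta(\log^3T)$, while AdaRem incurs $\Omega(\sqrt T)$.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD)~\citep{rm} with a fixed learning rate $\eta$ does not settle at a minimizer. Gradient noise keeps the parameters moving, and the excess loss levels off at a \emph{noise floor} of order $\eta$~\citep{mb,ddb}.

A long line of optimizers responds to such oscillations by comparing the current gradient with earlier ones~\citep{kesten,rprop,cautious,magma}. AdaRem~\citep{adarem} does this in a particularly simple way. It keeps the sign of every gradient coordinate and stays within a factor $1\pm\lambda$ of a prescribed learning rate schedule. Within that band, it lengthens the steps that continue the recent motion and shortens the others. \citet{adarem} prove an $O(\sqrt T)$ regret bound for a schedule proportional to $1/\sqrt t$, the same order as for SGD.

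This leaves open how much such a multiplier can gain. Against adversarial convex losses no algorithm improves on $\sqrt T$, so we study smooth objectives with stochastic gradients. One might expect a constant-factor change in each step to give only a constant-factor change in the loss. Existing guarantees for step sizes in a band are consistent with this expectation~\citep{band}.

We show that the gain is unbounded. A multiplier that sees the sign of the current gradient can convert zero-mean noise into a force on the parameters. AdaRem points this force along the recent motion. Pointing it back towards a slowly moving anchor nearly squares the noise floor when the noise is bounded.

Our contributions, for unconstrained smooth convex problems with coordinate-wise noise bounds, are as follows.
\begin{itemize}
\item We introduce RevRem, a method with reversed resilience. It matches the guarantee of SGD at a smaller learning rate, up to an explicit floor, without leaving the band (Theorem~\ref{thm:upper}).
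\item We prove that no rule in the band has a lower worst-case floor, up to a constant (Theorem~\ref{thm:lower}). For $\eta\le1/(65L)$ and $\lambda$ bounded away from one, the bounds match in every parameter, including logarithmic factors.
\item We prove that an unbounded worst-case gain needs three features (Theorem~\ref{thm:three}). The rule must see the sign of the current gradient, it must act separately on the coordinates in high dimension, and its step must not be nondecreasing in the past gradients. AdaRem has the first two and lacks the third.
\end{itemize}

\section{Related work}

The closest works are AdaRem, which defines the question, and the analysis of step sizes in a band by \citet{band}. We discuss these and the sources of our techniques below.

\paragraph{Step sizes in a band}
\citet{band} allow a scalar step size to vary between two multiples of a schedule. For strongly convex objectives and a $1/\sqrt t$ band, they obtain squared error $O(1/\sqrt t)$, which sums to $O(\sqrt T)$. AdaBound~\citep{adabound} clips coordinate-wise learning rates to a shrinking band. Our results show that $\sqrt T$ is unavoidable for multipliers chosen before the gradient is seen. They also give the optimal order when that restriction is removed.

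\paragraph{Sign agreement}
The rule of \citet{kesten} and Rprop~\citep{rprop} reduce the learning rate after sign changes and may move it over many orders of magnitude. Cautious optimizers~\citep{cautious} and Magma~\citep{magma} mask or rescale the update of another optimizer according to agreement with the gradient. These methods lie outside our class, and our lower bounds make no claim about them.

\paragraph{Other ways to lower the floor}
One can decrease the learning rate, return an average of the iterates~\citep{pj,ddb}, or sample a finite sum without replacement~\citep{rr}. Here the schedule and the sampling are given, and the loss is measured at the iterates themselves. This isolates the contribution of the multiplier.

\paragraph{Anchors and controlled random walks}
Our buffer records the difference between the actual iterate and a virtual SGD iterate, as in error feedback~\citep{ef}. Lookahead~\citep{lookahead} also keeps a slow copy of the parameters. Those methods apply their correction directly, whereas we may only rescale the current gradient. Pushing at full strength towards a target is the classical bounded-velocity control of \citet{bsw}. Exponential and power potentials for walks with a restoring drift appear in \citet{hajek} and \citet{pr}. In our setting the available drift is proportional to the unknown noise and may vanish at any time. The proof of Theorem~\ref{thm:three}(c) uses the antichain argument of \citet{erdos}.

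\section{Method}

We first fix the model and explain the mechanism. We then present the algorithm and its guarantee.

\subsection{Notations and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the entrywise product, and we set $\sign(0)=0$. The objective $f:\R^d\to\R$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $\theta^*$ with $\|\theta^*\|\le D$. The method starts at $\theta_1=0$ and observes $g_t=\nabla f(\theta_t)+\xi_t$ at step $t$.

Let $\E_t$ denote expectation given everything that precedes $g_t$. The conditional law of $\xi_t$ may depend on $t$ and $\theta_t$. For some $p\in[2,\infty]$ and positive numbers $\sigma_1,\dots,\sigma_d$, we assume
\begin{equation}\label{eq:noise}
\E_t\xi_t=0,\qquad (\E_t|\xi_{t,i}|^p)^{1/p}\le\sigma_i,\qquad \sum_{i=1}^d\sigma_i^2\le\sigma^2 .
\end{equation}
For $p=\infty$ the middle condition means $|\xi_{t,i}|\le\sigma_i$. The noise need not be symmetric, nondegenerate or independent across coordinates. Given $L,D,\sigma$, let $\cP_p$ be the class of these problems in all dimensions.

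Fix deterministic base rates $\eta_t>0$ and a width $\lambda\in(0,1)$. A \emph{$\lambda$-resilient rule} performs
\begin{equation}\label{eq:rule}
\theta_{t+1}=\theta_t-\eta_t\,a_t\odot g_t,\qquad a_t\in[1-\lambda,1+\lambda]^d,
\end{equation}
where $a_t$ is any measurable function of $g_1,\dots,g_t$ and a random seed drawn at the start. AdaRem, without projection or weight decay, is the rule
\begin{equation}\label{eq:adarem}
a_{t,i}=1+\lambda_t\frac{g_{t,i}m_{t,i}}{|g_{t,i}|\,\|m_t\|_\infty+\epsilon},\qquad m_{t+1}=\beta m_t+(1-\beta)g_t,\qquad m_1=0,
\end{equation}
with $\lambda_t=\lambda^t$. Our statements about AdaRem hold for all $\beta\in[0,1)$, all $\epsilon>0$ and every deterministic sequence $\lambda_t\in[0,\lambda]$.

We measure performance by the pseudo-regret
\[
R_T=\sum_{t=1}^T\E\big[f(\theta_t)-f(\theta^*)\big].
\]
The noise floor is the part of $R_T/T$ that remains as $T\to\infty$ at a constant base rate. Throughout, $\omega>0$ is a number with $\lambda\le1-\omega$. The letters $c$ and $C$ denote positive constants that depend only on $\omega$ and may change from line to line.

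\subsection{Motivation}

\subsubsection{Key observation}
If $a=1+\lambda\sign(gu)$ for some number $u$, then
\[
ag=g+\lambda|g|\sign(u).
\]
The extra term has nonzero mean even when $g$ is pure noise. Take $u$ to be the displacement of a parameter from an anchor. Heuristically, noise of size $\sigma$ then produces variance $\eta^2\sigma^2$ and a restoring drift $\lambda\eta\sigma$ per step. The parameter stays within about $\eta\sigma/\lambda$ of the anchor, which near a minimizer costs about $L\eta^2\sigma^2/\lambda^2$.

This picture is too optimistic when the noise consists of rare large kicks, or disappears after a long excursion. The restoring force is then absent when it is needed. The following quantity accounts for both effects.

\subsubsection{The quantitative index of the gain}
For $\delta>0$, define
\[
\Gamma_p(\delta)=\min_{2\le k\le p}k^2\delta^{1-2/k},
\]
where $k$ is real. The minimizer is $k(\delta)=\min\{p,\max\{2,\ln(1/\delta)\}\}$, so
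\[
\Gamma_p(\delta)=
\begin{cases}
4,&\delta\ge e^{-2},\\
e^2\,\delta\ln^2(1/\delta),&e^{-p}\le\delta\le e^{-2},\\
p^2\,\delta^{1-2/p},&\delta\le e^{-p}.
\end{cases}
\]
We will show that the best rule multiplies the SGD floor $\eta\sigma^2$ by $\Gamma_p(\eta L/\lambda^2)$, up to constants. An unbounded gain thus requires $p>2$ and $\lambda\gg\sqrt{\eta L}$.

\subsection{RevRem}

Algorithm~\ref{alg} uses a nonincreasing sequence of anchor rates $\gamma_t>0$. Its buffer $m_t$ accumulates the amount by which the actual steps exceed those of SGD with rates $\gamma_t$. The anchor is $\theta_t+m_t$. A gradient coordinate that agrees with the buffer moves the parameter away from the anchor, so its step is shortened. One that disagrees has its step lengthened.

\begin{algorithm}[h]
\caption{RevRem}\label{alg}
\begin{algorithmic}
\REQUIRE width $\lambda$, base rates $\eta_t$, anchor rates $\gamma_t$, $m_1=0$.
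\FOR{$t=1,2,\dots$}
\STATE observe $g_t$
\STATE $a_{t,i}=1-\lambda\sign(g_{t,i}m_{t,i})$ for each $i$
\STATE $\theta_{t+1}=\theta_t-\eta_t\,a_t\odot g_t$
\STATE $m_{t+1}=(\gamma_{t+1}/\gamma_t)\,(m_t+\eta_t\,a_t\odot g_t-\gamma_tg_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Consider a problem in $\cP_p$ whose objective is $\mu$-strongly convex, where $\mu=0$ is allowed. Suppose that $\eta_t$ and $\gamma_t/\eta_t$ are nonincreasing and that
\[
\eta_t\le\frac1{65L},\qquad \gamma_t\le\frac{\eta_t}2,\qquad \frac1{\gamma_{t+1}}-\frac1{\gamma_t}\le\frac\mu2 .
\]
Then RevRem satisfies
\[
R_T\le\frac{D^2}{\gamma_1}+\sigma^2\sum_{t=1}^T\gamma_t+520\,\sigma^2\sum_{t=1}^T\eta_t\,\Gamma_p(\eta_tL/\lambda^2).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The first two terms have the form of the usual bound for SGD with rates $\gamma_t$, although every step of RevRem has size comparable to $\eta_t|g_{t,i}|$. The algorithm does not use $p$ or the individual noise levels $\sigma_i$. Like AdaRem, it stores one extra vector and preserves the sign of each gradient coordinate.

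\section{Lower bounds}

The hard objective in Theorems~\ref{thm:lower} and~\ref{thm:three} is $f(\theta)=\frac L2\|\theta\|^2$. To cover constant and decaying schedules together, call a set $I$ of $n$ consecutive steps an \emph{$\eta$-window} if
\[
\eta\le\frac1{65L},\qquad n\ge\frac4{\eta L},\qquad \frac\eta2\le\eta_t\le\eta\quad\text{for all }t\in I.
\]
Write $R_I=\sum_{t\in I}\E f(\theta_t)$. Both theorems hold whatever admissible noise was used before $I$.

\subsection{All resilient rules}

\begin{theorem}\label{thm:lower}
Let $I$ be an $\eta$-window, $p\in[2,\infty]$ and $d=1$. There is a noise law on $I$, depending on the current point and satisfying \eqref{eq:noise}, under which every $\lambda$-resilient rule has
\[
R_I\ge c\,n\,\eta\sigma^2\,\Gamma_p(\eta L/\lambda^2).
\]
\end{theorem}

The same instance works for all rules, so the bound applies even to a rule that knows the objective and the noise law. The proof is in Appendix~\ref{app:lower}.

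\subsection{AdaRem and other restricted rules}

Call a rule \emph{sign-blind} if $a_t$ depends on $g_t$ only through the absolute values of its entries. It may depend on earlier gradients arbitrarily. Call it \emph{scalar} if all entries of $a_t$ are equal. In dimension one, call it \emph{aligned} if, for every seed, $a_tg_t$ is a nondecreasing function of each of $g_1,\dots,g_{t-1}$.

AdaRem is aligned. In dimension one, \eqref{eq:adarem} gives
\[
a_tg_t=g_t+\lambda_t\frac{g_t^2\,m_t}{|g_t||m_t|+\epsilon}.
\]
This is nondecreasing in $m_t$, which is a nonnegative combination of the earlier gradients.

\begin{theorem}\label{thm:three}
In each case below there is a noise law satisfying \eqref{eq:noise} with $p=\infty$, not depending on time or on the schedule, such that the stated bound holds on every $\eta$-window.
\begin{enumerate}
\item[(a)] For $d=1$, every sign-blind $\lambda$-resilient rule has $R_I\ge c\,n\,\eta\sigma^2$.
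\item[(b)] For any $d$, every scalar $\lambda$-resilient rule has $R_I\ge c\,n\,\eta\sigma^2\min\{1,d\eta L/\lambda^2\}$.
\item[(c)] For $d=1$, every aligned $\lambda$-resilient rule, including AdaRem, has $R_I\ge c\,n\,\eta\sigma^2$.
\end{enumerate}
Cases (a) and (c) use the same law.
\end{theorem}

The proof is in Appendix~\ref{app:three}. The coordinate-wise form of \eqref{eq:noise} also matters. If one assumes only $\|\xi_t\|\le\sigma$, the bound in (b) holds for all resilient rules (Lemma~\ref{lem:scalar}).

\subsection{RevRem vs.\ AdaRem across schedules}

Combining the theorems gives the optimal rates for a constant schedule and for the schedule analyzed by \citet{adarem}. The proofs are in Appendix~\ref{app:cor}, and Table~\ref{tab} summarizes the results.

\begin{corollary}[Constant base rate]\label{cor:const}
Let $\eta_t=\eta\le1/(65L)$ and $T\ge\max\{4/(\eta L),\sigma^2/(LD)^2\}$. Up to factors that depend only on $\omega$,
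\[
\inf_{\lambda\text{-resilient rules}}\ \sup_{\cP_p}\ \frac{R_T}{T}\ \asymp\ \frac{D^2}{\eta T}+\frac{\sigma D}{\sqrt T}+\eta\sigma^2\,\Gamma_p(\eta L/\lambda^2).
\]
RevRem attains this order with $\gamma_t=\min\{\eta/2,\,D/(\sigma\sqrt T)\}$.
\end{corollary}

With the other parameters fixed, SGD and AdaRem can guarantee $R_T=O(\sqrt T)$ in this range only if $\eta\asymp T^{-1/2}$. For bounded noise, RevRem guarantees it whenever $T^{-1/2}\lesssim\eta\lesssim T^{-1/4}/\log T$. No resilient rule extends either end of that interval.

\begin{corollary}[Decaying base rate]\label{cor:decay}
Let $\eta_t=\eta_1/\sqrt t$, with any $\eta_1>0$ and $\lambda\in(0,1)$. Put $\phi_p(T)=T^{1/p}$ for $p<\infty$ and $\phi_\infty(T)=\log^3T$.
\begin{enumerate}
\item[(a)] RevRem with $\gamma_t=\eta_1\ln(et)/(4t)$ has $R_T=O(\phi_p(T))$ on every $\mu$-strongly convex problem in $\cP_p$ with $\mu>0$.
\item[(b)] On one strongly convex problem in $\cP_p$, with time-dependent noise, every $\lambda$-resilient rule has $R_T=\Omega(\phi_p(T))$.
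\item[(c)] On one strongly convex problem in $\cP_\infty$, every sign-blind or aligned $\lambda$-resilient rule has $R_T=\Omega(\sqrt T)$.
\end{enumerate}
Here $T\to\infty$, and the constants may depend on $L,D,\sigma,\mu,p,\lambda,\eta_1$, but not on $d$.
\end{corollary}

The method in (a) needs no knowledge of the problem parameters or the horizon.

\begin{table}[h]
\centering
\caption{Worst-case orders for fixed $\lambda$ and fixed problem parameters.}\label{tab}
\begin{tabular}{lcc}
\toprule
& Noise floor, convex $f$ & $R_T$, strongly convex $f$\\
Rule & $\eta_t=\eta\to0$ & $\eta_t=\eta_1/\sqrt t$\\
\midrule
SGD and all sign-blind rules & $\Omega(\eta)$ & $\Omega(\sqrt T)$\\
AdaRem and all aligned rules & $\Omega(\eta)$ & $\Omega(\sqrt T)$\\
Best rule (RevRem), $p<\infty$ & $\Theta(\eta^{2-2/p})$ & $\Theta(T^{1/p})$\\
Best rule (RevRem), $p=\infty$ & $\Theta(\eta^2\log^2(1/\eta))$ & $\Theta(\log^3T)$\\
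\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

On smooth convex problems with coordinate-wise bounded noise, the freedom that AdaRem gives its learning rates is enough to lower the noise floor from order $\eta$ to order $\eta^2\log^2(1/\eta)$, and no further. Aligned rules obtain at most a constant factor of this gain, while a reversed rule obtains all of it up to a constant. These are worst-case results, and we make no empirical claim about deep networks. The corresponding questions for nonconvex objectives, for constrained problems and for $\lambda\to1$ are not settled here.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use a potential that is flat near zero and has unit curvature far from zero. For $k\ge2$ and $r>0$, let $\psi=\psi_{k,r}$ be the even convex function with
\[
\psi(0)=\psi'(0)=0,\qquad \psi''(u)=\min\{1,|u|/r\}^{k-2},
\]
where $\psi''\equiv1$ if $k=2$. For $x\ge1$ we have $\psi''(xu)\le x^{k-2}\psi''(u)$. Writing $\psi'(u)=u\int_0^1\psi''(vu)\,dv$ and $u-\psi'(u)=\int_0^u(1-\psi'')$ therefore gives
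\begin{equation}\label{eq:psi}
|\psi'(u)|\ge\frac{|u|\psi''(u)}k,\qquad |u-\psi'(u)|\le r .
\end{equation}
Comparing second derivatives in $u$ also shows that
\begin{equation}\label{eq:scale}
\psi_{k',r'}(\beta u)\le\beta^2\psi_{k,r}(u)\qquad\text{if }k'\ge k,\ \beta>0,\ r'\ge\beta r .
\end{equation}

\begin{lemma}\label{lem:step}
Let $u,g\in\R$, $0\le\kappa\le\eta$, and $\tilde u=u-\kappa g-\lambda\eta|g|\sign(u)$. Then
\[
\psi(\tilde u)\le\psi(u)-\kappa g\,\psi'(u)+2\eta^2g^2\,\psi''(8k\eta g/\lambda).
\]
\end{lemma}

\begin{proof}
Put $H=2\eta|g|$, so that $|\tilde u-u|\le H$. By Taylor's theorem,
\[
\psi(\tilde u)\le\psi(u)-\kappa g\,\psi'(u)+\frac H2\Big(H\psi''(|u|+H)-\lambda|\psi'(u)|\Big).
\]
Suppose $|u|\ge3kH/\lambda$. Then $\psi''(|u|+H)\le(1+1/k)^{k-2}\psi''(u)\le e\,\psi''(u)$, while \eqref{eq:psi} gives $\lambda|\psi'(u)|\ge3H\psi''(u)$. The bracket is thus nonpositive. Otherwise $|u|+H\le4kH/\lambda$, and the last term is at most $\frac12H^2\psi''(4kH/\lambda)$.
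\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\|g_t\|\le L\|\theta_t-\theta^*\|+\|\xi_t\|$, induction shows that $\theta_t$ and $m_t$ have finite second moments, with bounds independent of $d$. Define
\[
u_t=-m_t,\quad z_t=\theta_t-u_t,\quad \kappa_t=\eta_t-\gamma_t\ge\frac{\eta_t}2,\quad \beta_t=\frac{\gamma_{t+1}}{\gamma_t}\le1,\quad \Delta_t=f(\theta_t)-f(\theta^*).
\]
One iteration consists of a gradient step,
\[
\tilde z_t=z_t-\gamma_tg_t,\qquad \tilde u_{t,i}=u_{t,i}-\kappa_tg_{t,i}-\lambda\eta_t|g_{t,i}|\sign(u_{t,i}),\qquad \theta_{t+1}=\tilde z_t+\tilde u_t,
\]
followed by a contraction of the buffer,
\[
u_{t+1}=\beta_t\tilde u_t,\qquad z_{t+1}=\beta_t\tilde z_t+(1-\beta_t)\theta_{t+1}.
\]
Let $\delta_t=\eta_tL/\lambda^2$, $k_t=k(\delta_t)$ and $\Gamma_t=\Gamma_p(\delta_t)$. Set
\[
r_{t,i}=\frac{16\,\eta_t\sigma_i}{\lambda}\,k_t\delta_t^{-1/k_t},\qquad
\Psi_t(u)=\sum_{i=1}^d\psi_{k_t,r_{t,i}}(u_i),\qquad
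V_t=\frac{\|z_t-\theta^*\|^2}{2\gamma_t}+\frac{\Psi_t(u_t)}{\kappa_t}.
\]
Let $\tilde V_t$ be $V_t$ with $(\tilde z_t,\tilde u_t)$ in place of $(z_t,u_t)$.

\emph{The gradient step.} Drop the index $t$ and put $G=\nabla f(\theta)$. Apply Lemma~\ref{lem:step} to coordinate $i$. If $|\xi_i|\le|G_i|$, its last term is at most $8\eta^2G_i^2$. Otherwise $|g_i|\le2|\xi_i|$, and that term is at most
\[
8\eta^2\xi_i^2\Big(\frac{16k\eta|\xi_i|}{\lambda r_i}\Big)^{k-2}=8\eta^2|\xi_i|^k\sigma_i^{2-k}\delta^{1-2/k}.
\]
Since $k\le p$, we have $\E_t|\xi_i|^k\le\sigma_i^k$. Also $\delta^{1-2/k}\le\Gamma/4$. Summing over coordinates and dividing by $\kappa\ge\eta/2$ gives
\begin{equation}\label{eq:u}
\E_t\frac{\Psi(\tilde u)}\kappa\le\frac{\Psi(u)}\kappa-\langle G,\nabla\Psi(u)\rangle+16\eta\|G\|^2+4\eta\sigma^2\Gamma .
\end{equation}
Expanding the square gives
\begin{equation}\label{eq:z}
\E_t\frac{\|\tilde z-\theta^*\|^2}{2\gamma}\le\frac{\|z-\theta^*\|^2}{2\gamma}-\langle G,z-\theta^*\rangle+\frac\gamma2\big(\|G\|^2+\sigma^2\big).
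\end{equation}
Let $v=u-\nabla\Psi(u)$. The inner-product terms in \eqref{eq:u} and \eqref{eq:z} add up to $-\langle G,\theta-\theta^*\rangle+\langle G,v\rangle$. A convex function with $L$-Lipschitz gradient satisfies
\[
\langle G,\theta-\theta^*\rangle\ge\Delta+\frac{\|G\|^2}{2L}
\]
by Theorem 2.1.5 of \citet{nesterov}. By \eqref{eq:psi},
\[
\langle G,v\rangle\le\frac{\|G\|^2}{4L}+L\sum_ir_i^2\le\frac{\|G\|^2}{4L}+256\,\eta\sigma^2\Gamma .
\]
The total coefficient of $\|G\|^2$ is nonpositive, because $16\eta+\gamma/2\le65\eta/4\le1/(4L)$. Hence
\begin{equation}\label{eq:grad}
\E_t\tilde V_t\le V_t-\Delta_t+\tfrac12\gamma_t\sigma^2+260\,\eta_t\sigma^2\Gamma_t .
\end{equation}

\emph{The contraction.} As $\delta_t$ is nonincreasing, both $k_t$ and $k_t\delta_t^{-1/k_t}=\min_{2\le k\le p}k\delta_t^{-1/k}$ are nondecreasing. As $\gamma_t/\eta_t$ is nonincreasing, $\eta_{t+1}\ge\beta_t\eta_t$ and $\kappa_{t+1}\ge\beta_t\kappa_t$. Thus $r_{t+1,i}\ge\beta_tr_{t,i}$, and \eqref{eq:scale} yields
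\[
\frac{\Psi_{t+1}(u_{t+1})}{\kappa_{t+1}}\le\frac{\Psi_t(\tilde u_t)}{\kappa_t}.
\]
By convexity of the squared norm,
\[
\frac{\|z_{t+1}-\theta^*\|^2}{2\gamma_{t+1}}\le\frac{\|\tilde z_t-\theta^*\|^2}{2\gamma_t}+\frac12\Big(\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Big)\|\theta_{t+1}-\theta^*\|^2 .
\]
The last term is at most $\frac\mu4\|\theta_{t+1}-\theta^*\|^2\le\frac12\Delta_{t+1}$. So $V_{t+1}\le\tilde V_t+\frac12\Delta_{t+1}$.

Combine this with \eqref{eq:grad}, sum from any $t_0$ to $T$, and use $\tilde V_T\ge0$. We obtain
\begin{equation}\label{eq:sum}
\sum_{t=t_0}^T\E\Delta_t\le2\,\E V_{t_0}+\sigma^2\sum_{t=t_0}^T\big(\gamma_t+520\,\eta_t\Gamma_t\big).
\end{equation}
This inequality uses the hypotheses on the rates only for $t\ge t_0$. The theorem is the case $t_0=1$, where $V_1\le D^2/(2\gamma_1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix and the next, $f(\theta)=\frac L2\|\theta\|^2$, $I$ is an $\eta$-window and $\delta=\eta L/\lambda^2$. Every multiplier lies in $[\omega,2]$. We use two standard facts. A random sign with mean $x$ has Kullback--Leibler divergence at most $x^2$ from a fair sign. Consequently, the Gibbs variational formula gives
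\begin{equation}\label{eq:gibbs}
\ln\cosh s\ge xs-x^2\qquad(s\in\R,\ 0\le x\le1).
\end{equation}

\begin{lemma}\label{lem:avg}
Let $b,B>0$. Suppose that $0\le W(x)\le B\|x\|^2$ for all $x$, and that for all $t\in I$,
\[
\E_tW(\theta_{t+1})\ge W(\theta_t)+b-B\eta L\|\theta_t\|^2 .
\]
Then $R_I\ge nb/(16B\eta)$.
\end{lemma}

\begin{proof}
Let $S=\sum_{t\in I}\E\|\theta_t\|^2$ and $t_0=\min I$. For $0\le j<n$, the hypotheses give
\[
B\,\E\|\theta_{t_0+j}\|^2\ge\E W(\theta_{t_0+j})\ge jb-B\eta LS .
\]
Summing over $j$ gives $BS(1+n\eta L)\ge bn(n-1)/2\ge bn^2/4$. Now use $n\eta L\ge1$ and $R_I=LS/2$.
\end{proof}

\begin{lemma}\label{lem:scalar}
If $\xi_t$ is uniform on $\{\pm\sigma/\sqrt d\}^d$, every scalar $\lambda$-resilient rule has $R_I\ge c\,n\eta\sigma^2\min\{1,d\delta\}$. If $\xi_t$ is uniform on $\{\pm\sigma e_1,\dots,\pm\sigma e_d\}$, the same holds for every $\lambda$-resilient rule.
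\end{lemma}

\begin{proof}
The quantity $\E_t\langle\theta_t,a_t\odot\xi_t\rangle=\E_t\langle\theta_t,(a_t-\mathbf 1)\odot\xi_t\rangle$ is at most $\lambda\E_t|\langle\theta_t,\xi_t\rangle|$ in the first case, and at most $\lambda\sigma\|\theta_t\|_1/d$ in the second. Both are at most $\lambda\sigma\|\theta_t\|/\sqrt d$. Also $\E_t\|a_t\odot g_t\|^2\ge\omega^2\sigma^2$. Therefore
\begin{align*}
\E_t\|\theta_{t+1}\|^2-\|\theta_t\|^2
&\ge\eta_t^2\omega^2\sigma^2-\frac{2\eta_t\lambda\sigma\|\theta_t\|}{\sqrt d}-4\eta L\|\theta_t\|^2\\
&\ge\frac{\eta^2\omega^2\sigma^2}8-\Big(4+\frac2{\omega^2d\delta}\Big)\eta L\|\theta_t\|^2 .
\end{align*}
The second step uses $2xy\le x^2/2+2y^2$ with $x=\eta_t\omega\sigma$, and then $\eta_t\ge\eta/2$. Apply Lemma~\ref{lem:avg} to $W(x)=\|x\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\delta\ge e^{-2}$, then $\Gamma_p(\delta)=4$ and Lemma~\ref{lem:scalar} with $d=1$ proves the claim. Assume $\delta<e^{-2}$, so that $k=k(\delta)=\min\{p,\ln(1/\delta)\}$.

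\emph{The noise.} Set
\[
j=\frac k2\ge1,\qquad q=\delta je^j,\qquad K=\frac{\sigma\delta^{-1/k}}e,\qquad \ell=\frac{\omega\eta K}{10\lambda},\qquad \rho=j\ell .
\]
Note that $q\le\delta e^k\le1$. When $|\theta_t|\le\rho$, let $\xi_t$ equal $K$ or $-K$ with probability $q/2$ each, and zero otherwise. When $|\theta_t|>\rho$, let $\xi_t=0$. If $k=p$, then $qK^p\le\sigma^p$. If $k=\ln(1/\delta)$, then $K=\sigma$. In both cases \eqref{eq:noise} holds.

\emph{The potential.} Let $J=j+20/\omega$. Let $w$ be the even convex function with $w(0)=0$ and
\[
w'(v)=\sinh v\quad(0\le v\le J),\qquad w'(v)=\frac{\sinh J}J\,v\quad(v>J).
\]
Put $W(x)=w(x/\ell)$ and $b=q\lambda^2=\eta Lje^j$. Since $\sinh(v)/v$ increases for $v>0$,
\begin{equation}\label{eq:A}
|W'(x)|\le A|x|,\qquad 0\le W(x)\le Ax^2,\qquad\text{where } A=\frac{\sinh J}{J\ell^2}\le e^{20/\omega}\frac b{\eta L\rho^2}.
\end{equation}

\emph{The effect of the noise.} Let $y=\theta_t-\eta_ta_t\xi_t$, so that $|y-\theta_t|\le2\eta K\le20\ell/\omega$. Suppose first that $|\theta_t|\le\rho$. Then $|y|\le J\ell$, so $W(y)=\cosh(y/\ell)-1$. Write $v=\theta_t/\ell$ and $s=\eta_tK/\ell\ge5\lambda/\omega$. Let $a_+$ and $a_-$ be the multipliers that the rule uses when $\xi_t=K$ and $\xi_t=-K$. Expanding in exponentials and using $|a_\pm-1|\le\lambda$ gives
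\[
\tfrac12\cosh(v-a_+s)+\tfrac12\cosh(v+a_-s)\ge e^{-\lambda s}\cosh s\,\cosh v .
\]
By \eqref{eq:gibbs} with $x=\lambda(2-\lambda)$,
\[
\ln\cosh s-\lambda s\ge\lambda(1-\lambda)s-4\lambda^2\ge\lambda^2 .
\]
Hence $\E_tW(y)\ge W(\theta_t)+q\lambda^2$. If instead $|\theta_t|>\rho$, then $y=\theta_t$. In both cases
\[
\E_tW(y)\ge W(\theta_t)+b\big(1-\theta_t^2/\rho^2\big).
\]

\emph{The effect of the gradient.} We have $\theta_{t+1}=y-\eta_ta_tL\theta_t$ and $|y|\le|\theta_t|+20\rho/\omega$. Convexity and \eqref{eq:A} give
\[
W(\theta_{t+1})\ge W(y)-2\eta LA|\theta_t||y|\ge W(y)-Cb\Big(\frac{\theta_t^2}{\rho^2}+\frac{|\theta_t|}\rho\Big).
\]
Since $C|\theta_t|/\rho\le\frac12+\frac12C^2\theta_t^2/\rho^2$, after enlarging $C$ we obtain
\[
\E_tW(\theta_{t+1})\ge W(\theta_t)+\frac b2-\frac{Cb}{\rho^2}\,\theta_t^2 .
\]
We may take $C\ge e^{20/\omega}$. Lemma~\ref{lem:avg}, with $b/2$ in place of $b$ and $B=Cb/(\eta L\rho^2)$, gives $R_I\ge nL\rho^2/(32C)$. The theorem follows because
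\[
L\rho^2=\frac{\omega^2}{400e^2}\,\eta\sigma^2k^2\delta^{1-2/k}=\frac{\omega^2}{400e^2}\,\eta\sigma^2\,\Gamma_p(\delta).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

\begin{proof}
Part (b) is the first statement of Lemma~\ref{lem:scalar}. For (a) and (c), put $\nu=\sigma/2$. If $L|\theta_t|\le\nu$, draw $g_t\in\{-\nu,\nu\}$ with mean $L\theta_t$. Otherwise set $g_t=L\theta_t$. This oracle is unbiased and has $|\xi_t|\le\sigma$.

\emph{Part (a).} The magnitude $|g_t|\ge\nu$ is determined by the past, and hence so is a sign-blind multiplier $a_t$. Thus
\[
\E_t\theta_{t+1}^2=\theta_t^2-2\eta_ta_tL\theta_t^2+\eta_t^2a_t^2g_t^2\ge\theta_t^2+\frac{\eta^2\omega^2\nu^2}4-4\eta L\theta_t^2,
\]
and Lemma~\ref{lem:avg} applies with $B=4$.

\emph{Part (c).} We show that small iterates make the gradients nearly fair signs, and that fair signs force an aligned rule to spread out. Let $N=\lceil1/(\eta L)\rceil$, so that $65\le N\le2/(\eta L)\le n/2$. Fix $t\in I$ with $t-N\in I$, and put
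\[
x_t=\sum_{i=t-N}^{t-1}\E\,(L\theta_i/\nu)^2 .
\]
Let $P$ be the law of the seed and $g_1,\dots,g_{t-1}$. Let $P_0$ be the law obtained by replacing the last $N$ gradients with independent uniform elements of $\{-\nu,\nu\}$. The iterates are defined by \eqref{eq:rule} under either law.

To compare them, let $P_1$ follow $P$ until the first $i\in[t-N,t-1]$ with $L|\theta_i|>\nu$, and use fair signs from that step on. Markov's inequality and a union bound give $\mathrm{TV}(P,P_1)\le x_t$. The laws $P$ and $P_1$ agree before that step, so the chain rule gives $\mathrm{KL}(P_1\|P_0)\le x_t$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$,
\begin{equation}\label{eq:tv}
\mathrm{TV}(P,P_0)\le x_t+\sqrt{x_t/2}<\tfrac14\qquad\text{if }x_t\le\tfrac1{16}.
\end{equation}

Now work under $P_0$, and condition on the seed and the gradients before time $t-N$. Change one of the last $N$ gradients from $-\nu$ to $\nu$. Its own term $\eta_ia_ig_i$ increases by at least $2\eta_i\omega\nu\ge\eta\omega\nu$. Earlier terms are unchanged, and later terms do not decrease because the rule is aligned. So $\theta_t$ decreases by at least $\eta\omega\nu$.

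The sign vectors that put $\theta_t$ in a given half-open interval of length $\eta\omega\nu$ therefore form an antichain. By Sperner's theorem there are at most $\binom N{\lfloor N/2\rfloor}\le2^N/\sqrt N$ of them. Covering by such intervals gives
\[
P_0\Big(|\theta_t|<\tfrac18\eta\omega\nu\sqrt N\Big)\le\frac{\sqrt N/4+1}{\sqrt N}\le\frac12 .
\]
If $x_t\le1/16$, then \eqref{eq:tv} shows that the complementary event has $P$-probability at least $1/4$. In that case $\E\theta_t^2\ge\eta^2\omega^2\nu^2N/256\ge\eta\omega^2\nu^2/(256L)$. Thus, whatever the value of $x_t$,
\[
16x_t+\frac{256L}{\eta\omega^2\nu^2}\,\E\theta_t^2\ge1 .
\]
Sum this over the $n-N\ge n/2$ choices of $t$, and let $S=\sum_{t\in I}\E\theta_t^2$. Since $\sum_tx_t\le NL^2S/\nu^2\le2LS/(\eta\nu^2)$, we get $288LS/(\eta\omega^2\nu^2)\ge n/2$. As $R_I=LS/2$, this proves (c).
\end{proof}

\section{Proofs of the corollaries}\label{app:cor}

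\begin{proof}[Proof of Corollary~\ref{cor:const}]
The upper bound is Theorem~\ref{thm:upper} with $\mu=0$. For the lower bound it suffices to force each of the three terms separately. Theorem~\ref{thm:lower} with $I=\{1,\dots,T\}$ gives the third.

For the first, use exact gradients of $f(\theta)=\frac h2(\theta-D)^2$ with $h=1/(4\eta T)\le L$. Each step multiplies $D-\theta_t$ by at least $1-1/(2T)$. Hence $D-\theta_t\ge D/2$ for $t\le T$, and $R_T\ge D^2/(32\eta)$.

The second is the classical statistical bound~\citep{ny}, which we verify in our model. Take $f_\pm(\theta)=\frac h2(\theta\mp D)^2$ with $h=\sigma/(8D\sqrt T)\le L$. Return $g_t=h\theta_t+\zeta_t$, where the $\zeta_t\in\{-\sigma/2,\sigma/2\}$ are independent with mean $\mp hD$. Each law of $(\zeta_1,\dots,\zeta_T)$ has divergence at most $T(2hD/\sigma)^2=1/16$ from the uniform law. The two laws are therefore within total variation distance $1/2$. The iterates are the same functions of the seed and the $\zeta_t$ in both problems. Since $f_\pm\ge0$ and $f_++f_-\ge hD^2$, the two expected losses at each step add up to at least $hD^2/2$. One of the problems thus has $R_T\ge ThD^2/4=\sigma D\sqrt T/32$.
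\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
As $t\to\infty$, the quantity $\eta_t\Gamma_p(\eta_tL/\lambda^2)$ has order $t^{-1+1/p}$ if $p<\infty$, and order $t^{-1}\log^2t$ if $p=\infty$.

For (a), the ratio $\gamma_t/\eta_t=\ln(et)/(4\sqrt t)$ is at most $1/2$ and decreases for $t\ge3$. Moreover $\eta_t\to0$ and $1/\gamma_{t+1}-1/\gamma_t\le4/(\eta_1\ln(et))\to0$. The hypotheses of Theorem~\ref{thm:upper} therefore hold from some $t_0$ on, where $t_0$ depends only on $L$, $\mu$ and $\eta_1$. The first $t_0$ losses and $\E V_{t_0}$ are bounded independently of $T$ and $d$, by the second-moment bounds and $\Psi_t(u)\le\|u\|^2/2$. Now apply \eqref{eq:sum}, noting that $\sum_{t\le T}\gamma_t=O(\log^2T)$.

For (b) and (c), the block $\{2^i,\dots,2^{i+1}-1\}$ is an $\eta$-window with $\eta=\eta_12^{-i/2}$ for all large $i$. For (b), use the noise of Theorem~\ref{thm:lower} on each such block, and no noise before. Block $i$ contributes $\Omega(2^{i/p})$ if $p<\infty$ and $\Omega(i^2)$ if $p=\infty$. Summing over the blocks completed by time $T$ proves (b). For (c), Theorem~\ref{thm:three} shows that the last completed block contributes $\Omega(\sqrt T)$.
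\end{proof}

\end{document}
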